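# On the Complexity of Neural Permutation with a Fitted Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Shavit showed that permuting $m$ features in superposition takes between $\Omega(\sqrt{m\log m})$ and $O(\sqrt m\log m)$ neurons, exponentially more than representing them. Their lower bound fixes the dictionary of feature vectors before the permutation is chosen. We ask what remains when the dictionary may be fitted to the task. For a purely linear layer we find the exact worst-case order: it is $\Theta\big(\sqrt{m\log m\,(\log\log m)^{r-1}}\big)$ when the permitted interference lies strictly between $2^{-r-1}$ and $2^{-r}$. The hard instances are explicit, and the result extends to any fixed number of commuting permutations. If the layer also rounds its coordinates, $(\log m)^{O(1)}$ neurons suffice for all of these tasks, so the exponential gap disappears. It returns for two random permutations. At constant depth these need $\Omega(\sqrt{m/\log m})$ nonlinear neurons, even with an infinite-precision dictionary and $m/2$ free linear neurons.

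## 1 Introduction

A neural network uses *superposition* when it handles more features than it has neurons [8]. Each feature has a vector, and a sparse set of active features is stored as the sum of their vectors. We call the list of vectors the *dictionary*. When few features are active, $O(\log m)$ neurons can represent $m$ features in this way.

Adler and Shavit [1] showed that computing costs exponentially more. Their simplest example is *Neural Permutation*, in which a layer must turn the code of a sparse set into the code of its image under a given permutation. They solve it with one matrix followed by thresholding, on $O(\sqrt m\log m)$ neurons. Conversely, the $m!$ permutations need different weights. This forces $\Omega(\sqrt{m\log m})$ neurons at constant depth and precision.

That argument holds the dictionary fixed, whereas training chooses the dictionary and the weights together. Networks trained on modular addition, for example, arrange their inputs on circles and then rotate them [15]. Once the dictionary is free, permutations of the same cycle type can share their weights, and the count no longer applies. How many neurons does Neural Permutation need when the dictionary is fitted to it?

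**Problem Formulation:** An instance is a list $\pi_1,\dots,\pi_q$ of permutations of $[m]$, with matrices given by $P_se_i=e_{\pi_s(i)}$. After seeing the instance, we choose one dictionary $C\in\mathbb R^{n\times m}$ and one layer for each $\pi_s$. That layer must map $Cy$ to $CP_sy$ for every Boolean $y$ with at most $v$ ones. We call $n$ the *width*.

The input and output use the same dictionary, so the layers can be applied in any order and any number of times. Without this requirement one could simply rename the outputs.

The features must also be readable. We say that $C$ has *interference* $\epsilon$ if there is a matrix $D$ such that all entries of $DC-I$ have absolute value at most $\epsilon$. When $\epsilon<1/(2v)$, thresholding $DCy$ at $1/2$ recovers $y$.

**Our Results.** We consider *linear layers*, which apply one matrix, and *rounding layers*, which then round each coordinate. Fix integers $q,r\ge1$ and an interference $2^{-r-1}<\epsilon<2^{-r}$, and put
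$$\Phi_{q,r}(m)=\Big((m\log m)^q(\log\log m)^{r-1}\Big)^{1/(q+1)}.$$
The optimal widths are as follows.

| Instance | Linear layers | Rounding layers |
|---|---|---|
| One permutation, worst case | $\Theta\big(\sqrt{m\log m\,(\log\log m)^{r-1}}\big)$ | $(\log m)^{O(1)}$ |
| $q$ commuting permutations, worst case | $\Theta(\Phi_{q,r}(m))$ | $(\log m)^{O(1)}$ |
| Two generators of the affine group modulo a prime $m$ | at least $m-1$ | $(\log m)^{O(1)}$ |
| Two random permutations | at least $m-1$ | $\widetilde\Theta(\sqrt m)$ |

**Lower Bounds:** The linear lower bound holds for explicit instances and arbitrary real weights. For $q=r=1$ it has the same order as the bound of [1], but a different cause. The hard permutation has cycles of distinct prime lengths, and the width is comparable to the logarithm of its order. By Landau's theorem on the largest order of a permutation, that logarithm can reach about $\sqrt{m\log m}$. If $\epsilon$ is just below $1/(2v)$, then $r-1=\lfloor\log_2v\rfloor$, so each doubling of the sparsity costs a factor $\sqrt{\log\log m}$.

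For two random permutations we bound the number of nonlinear neurons in any constant-depth ReLU network. Neither unlimited precision nor a linear path of width $m/2$ brings this number much below $\sqrt m$.

**Upper Bounds:** Our linear construction is exact. For one permutation it uses asymptotically fewer neurons than the construction of [1], with no nonlinearity. Our rounding construction applies whenever the features have short labels on which short products of the permutations have logarithmic-depth circuits. Thus the removal of a small amount of noise can save an exponential amount of width.

### 1.1 Related Work

Our notion of interference follows [1, 9, 11]. Hänni et al. [11] use a freely chosen output dictionary to represent all pairwise ANDs with polylogarithmically many neurons, starting from inputs that are not in superposition. That layer does not return to its input code.

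The closest work on fitted embeddings is by Ravfogel et al. [19]. For $q$ bijections they store each feature's next $k$ steps in its embedding, in dimension $O(q^k\log m)$. To avoid this growth they use MLPs of width $O(qm)$ or consult the embedding table after every step. Our layers run indefinitely without the table. Their global counting bound subtracts the size of the whole table, so it is vacuous once an embedding has $q\log_2m$ bits. In our model the count needs only one column of the dictionary.

Devillers et al. [7] study the smallest linear representation into which a group action embeds. They impose no bound on interference, which is what produces the dependence on $r$ here.

Automata theory provides further precedents. Ambainis and Freivalds [3] count modulo a prime $p$ with $O(\log p)$ rotations, and our clock blocks are their construction. The prime factors of the period also govern the size of unary probabilistic automata [10]. Threshold networks with freely encoded Boolean states are studied in [2, 12], with lower bounds by counting.

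We also borrow look-ahead pipelining [17], the Chebyshev approximation of AND [16], the passage from a spectral gap to dimension expansion [13], and layer-by-layer counting of sign patterns [4].

## 2 Modeling Computation with a Fitted Dictionary

Throughout, $q,r,v,\epsilon$ and the depth $d$ are fixed, implied constants may depend on them, and $m$ is large. A *word* of length $j$ is a composition of $j$ of the $\pi_s$.

### 2.1 Lower bound: ReLU blocks

A *block* of width $n$ is a feedforward network from $\mathbb R^n$ to $\mathbb R^n$ with $h$ ReLU neurons in at most $d$ layers. Each neuron reads an affine function of the input and of all earlier layers. The output is an affine function of the input and of all the neurons. Weights are arbitrary real numbers. For the lower bound on blocks, we require only that $C$ have distinct columns and that the block be correct when exactly one feature is active.

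### 2.2 Upper bound: linear and rounding layers

*Linear layers* are matrices $T_s$ with $T_sC=CP_s$. They are correct on all inputs, sparse or not.

*Rounding layers* follow the architecture that [1] uses for Neural Permutation. The dictionary is Boolean, and every entry of $T_sC-CP_s$ has absolute value at most $\eta=1/(4v)$. On a sparse input, each coordinate $x$ of $T_sCy$ is then within $1/4$ of the correct integer in $\{0,\dots,v\}$. That integer equals
$$\sum_{j=1}^v\Big[\mathrm{ReLU}\big(2(x-j)+\tfrac32\big)-\mathrm{ReLU}\big(2(x-j)+\tfrac12\big)\Big].$$
A rounding layer is therefore a block with $h=2vn$.

## 3 Upper Bounds

### 3.1 Input encoding via clocks

Commuting permutations define an action of $\mathbb Z^q$, in which $t$ acts as $\pi_1^{t_1}\cdots\pi_q^{t_q}$. Choose a base point in each orbit $O$, and let $\Lambda_O$ be its stabilizer, a lattice of index $|O|$. A feature is then a pair $(O,t)$ with $t\in\mathbb Z^q/\Lambda_O$.

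For a lattice $\Lambda\subseteq\mathbb Z^q$ of finite index, the *clock* of $\Lambda$ consists of $b$ complex coordinates, or $2b$ neurons. Draw characters $\chi_{\Lambda,1},\dots,\chi_{\Lambda,b}$ of $\mathbb Z^q/\Lambda$ and signs $\sigma_{O,1},\dots,\sigma_{O,b}$, all uniformly and independently. An orbit with $\Lambda_O\subseteq\Lambda$ may *use* this clock. Its features then have the coordinates
$$\phi_\Lambda(O,t)=b^{-1/2}\big(\sigma_{O,j}\,\chi_{\Lambda,j}(t)\big)_{j\le b}.$$
A feature is zero on the clocks its orbit does not use. Let $T_s$ multiply coordinate $(\Lambda,j)$ by $\chi_{\Lambda,j}(e_s)$. Then $T_sC=CP_s$.

The real inner product of two vectors on one clock is an average of $b$ independent variables in $[-1,1]$. Suppose each orbit uses $O(1)$ clocks, and fix $\delta>0$. By Hoeffding's inequality and a union bound, some choice with $b=O(\log m)$ satisfies
$$\Big|\langle\phi_\Lambda(O,t),\phi_\Lambda(O',t')\rangle-\mathbf 1[O=O',\ t-t'\in\Lambda]\Big|\le\delta \tag{1}$$
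whenever both orbits use the clock of $\Lambda$.

### 3.2 A warm-up special case: one clock per cycle length

Let $q=1$, and let each cycle $O$ use only the clock of $\Lambda_O$. Cycles of equal length share a clock, and $D=C^\top$ gives interference $\delta$. A permutation has at most $\sqrt{2m}$ distinct cycle lengths, so the width is $O(\sqrt m\log m)$.

A random permutation has $O(\log m)$ cycles with probability $1-o(1)$, and so needs only $O(\log^2m)$ linear neurons. Almost all permutations are hard for a fixed dictionary, but almost all are easy for a fitted one.

### 3.3 High level outline of the main constructions

To improve the worst case, we let orbits of different sizes share clocks. If $f_1$ and $f_2$ are coprime, then $t\equiv0\pmod{f_1f_2}$ is the AND of the two bits $z_i=\mathbf 1[t\equiv0\bmod f_i]$. This AND is within $1/4$ of $(z_1+z_2)/2-1/4$. So when $\epsilon>1/4$, a cycle of length $f_1f_2$ can use the clocks of periods $f_1$, $f_2$ and $1$ in place of its own.

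In general, an orbit needs no clock of its own if its size has $r+1$ coprime factors greater than one. Most of the cost then comes from sizes with $r$ prime factors. Appendix B.1 gives the details.

**Theorem 3.1.** *Let $\epsilon>2^{-r-1}$. Any $q$ commuting permutations of $[m]$ have linear layers with interference $\epsilon$ and width $O(\Phi_{q,r}(m))$.*

Rounding allows a much smaller construction. Below, a *circuit* is built from arbitrary Boolean gates of fan-in two.

**Theorem 3.2.** *Fix an integer $c\ge1$. Suppose the features have distinct labels in $\{0,1\}^N$, and put $k=\lceil\log_2N\rceil$. Suppose that for each word $w$ of length at most $k+1$, a circuit of depth at most $ck$ computes the label of $w(i)$ from the label of $i$. Then the instance has rounding layers with interference $\epsilon$ and width $N^{O(1)}$. The weights come from a fixed finite set.*

The proof, in Appendix B.2, has two parts:

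- We lengthen the labels with partly finished computations about nearby features. After this, each bit of the next label depends on only $O(1)$ bits of the current one.
- We use one neuron for each product of at most $\Delta$ label bits. Applying a permutation multiplies the degree of such a product by a constant. But an AND of $\Delta$ bits can be approximated in degree $O(\sqrt\Delta)$, which cancels this growth when $\Delta$ is a large constant.

**Corollary 3.3.** *Any $q$ commuting permutations have rounding layers of width $(\log m)^{O(1)}$. So do any $q$ affine permutations of $\mathbb Z_m$.*

## 4 Lower Bounds

The proofs for this section are in Appendix A. We begin by showing that Theorem 3.1 is optimal.

**Theorem 4.1.** *Let $\epsilon<2^{-r}$. There are explicit commuting permutations $\pi_1,\dots,\pi_q$ of $[m]$ for which linear layers with interference $\epsilon$ need width $\Omega(\Phi_{q,r}(m))$.*

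To see where $2^{-r}$ comes from, take a cycle whose length is a product of $r$ distinct primes. The Chinese remainder theorem places an $r$-dimensional cube of features inside it. The alternating sum over this cube is invisible to every frequency of smaller period. It has only $2^r$ terms, so a dictionary with interference below $2^{-r}$ must see it. The cycle therefore needs frequencies of its own.

For one permutation, relaxing exactness does not help a layer that never removes its noise.

**Corollary 4.2.** *Let $\epsilon<2^{-r}$, and let $P$ be the permutation matrix from Theorem 4.1 for $q=1$. Suppose $T$ is $n\times n$ and all entries of $DT^tC-P^t$ have absolute value at most $\epsilon$, for every $t\ge0$. Then $n=\Omega(\Phi_{1,r}(m))$.*

Without commutativity, linear layers may allow essentially no superposition. The row space of $C$ is invariant under every $P_s$ and contains a nonconstant vector. If the permutations generate a 2-transitive group, such as the affine group modulo a prime, this space must contain all vectors of sum zero. Hence $n\ge m-1$.

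By Corollary 3.3, rounding removes that obstruction for the affine group. For random permutations, fitting the dictionary gains little even with general blocks.

**Theorem 4.3.** *Let $\pi_1,\pi_2$ be independent uniform permutations of $[m]$. With probability $1-o(1)$, the following holds. Suppose $c_1,\dots,c_m\in\mathbb R^n$ are distinct, and blocks $F_1,F_2$ with at most $h$ ReLUs each satisfy $F_s(c_i)=c_{\pi_s(i)}$ for all $s$ and $i$. If $n\le m/2$, then $h=\Omega(\sqrt{m/\log m})$. If $h=0$, then $n\ge m-1$.*

The construction of [1] matches the bound on $h$ within a factor $O(\log^{3/2}m)$. Appendix B.3 records it in our model.

## 5 Limitations

We show which dictionaries exist, and do not show that training finds them. We leave open the exact order at the boundary values $\epsilon=2^{-r}$, and the logarithmic gap in Theorem 4.3. The exponent in Theorem 3.2 is a large constant that grows with $v$, so that result is only asymptotic. We do not treat 2-AND.

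Our hard instances for nonlinear layers are not explicit, and Theorem 3.2 shows why explicit ones will be difficult to find. A lower bound superpolynomial in $N$, for rounding layers computing polynomial-time permutations of $\{0,1\}^N$, would imply that P is not contained in nonuniform $\mathrm{NC}^1$.

# Appendix

Write $\omega(\ell)$ for the number of distinct prime factors of $\ell$, and $\varphi$ for Euler's function. We use two classical estimates [14].

- **(N1)** For fixed $j\ge1$, the number of $\ell\le X$ with $\omega(\ell)=j$ is asymptotic to $X(\log\log X)^{j-1}/((j-1)!\log X)$. The same holds when $\ell$ must be squarefree.
- **(N2)** $\sum_{\ell\le X}\ell/\varphi(\ell)=O(X)$ and $\sum_{\ell\le X}1/\varphi(\ell)=O(\log X)$.

Put
$$L=\frac{(\log\log m)^{r-1}}{\log m},\qquad K=(m/L)^{1/(q+1)}.$$
Then $\log K=\Theta(\log m)$, and
$$K^qL=m/K=\Phi_{q,r}(m)/\log m. \tag{2}$$

## A Full Proofs of Lower Bounds

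### A.1 Linear layers

*Proof of Theorem 4.1.*

**The instance.** Fix a small constant $\kappa>0$. Take every squarefree $\ell\in(\kappa K/2,\kappa K]$ with $\omega(\ell)=r$, and every $a\in\mathbb Z_\ell^q$ with $a_1=1$. For each such pair, form an orbit $\mathbb Z_\ell$ on which $\pi_s$ adds $a_s$. By (N1) there are $\Theta(\kappa^qK^qL)$ orbits. They contain $O(\kappa^{q+1}m)$ features, which is at most $m$ when $\kappa$ is small. Let the remaining features be fixed points.

**Each orbit has its own eigenvalues.** Fix an orbit $O=(\ell,a)$. For $u\in\mathbb Z_\ell$, let $\psi_u\in\mathbb C^m$ have entry $\exp(2\pi\mathrm i\,ux/\ell)$ at $x\in O$ and zero elsewhere. Call $\psi_u$ *primitive* if $u$ is a unit modulo $\ell$. Let $n_O$ be the number of primitive $\psi_u$ with $C\psi_u\ne0$.

Since $T_sC=CP_s$, each such $C\psi_u$ is an eigenvector of $T_s$ with eigenvalue $\exp(-2\pi\mathrm i\,ua_s/\ell)$. The eigenvalue for $s=1$ determines $\ell$ and $u$, and the others then determine $a$. Joint eigenvectors with distinct tuples of eigenvalues are linearly independent. Hence
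$$n\ge\sum_O n_O .$$

**Each orbit needs many of them.** Write $\ell=p_1\cdots p_r$ with $p_1$ the largest prime, so that $p_1\ge\ell^{1/r}$. Let $e_0$ be the basis vector of $0\in O$. For $0\le t<p_1$, put
$$z_t=P_1^{t\ell/p_1}\prod_{j=2}^r\big(I-P_1^{\ell/p_j}\big)e_0 .$$
By the Chinese remainder theorem, these vectors have disjoint supports, and each has $2^{r-1}$ nonzero entries, all equal to $\pm1$. For $t\ne t'$, the vector $z_t-z_{t'}$ thus has $\ell_\infty$ norm $1$ and $\ell_1$ norm $2^r$. With $\gamma=1-2^r\epsilon>0$, the interference bound gives
$$\gamma\le\|DC(z_t-z_{t'})\|_\infty\le2. \tag{3}$$

The operator $I-P_1^{\ell/p_j}$ annihilates $\psi_u$ when $p_j\mid u$. Likewise, $P_1^{t\ell/p_1}-I$ annihilates $\psi_u$ when $p_1\mid u$. So $z_t-z_0$ is a combination of primitive vectors, and the points $DCz_t$ lie in a real affine space of dimension at most $n_O$.

Within that space, (3) says that the open balls of radius $\gamma/2$ around the $p_1$ points are disjoint and lie in one ball of radius $2+\gamma/2$. Comparing volumes gives $p_1\le(1+4/\gamma)^{n_O}$, so $n_O=\Omega(\log m)$. Summing over the orbits and using (2) proves the theorem. ∎

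*Proof of Corollary 4.2.* Pass to the quotient of $\mathbb R^n$ by the $T$-invariant subspace $\{x:DT^tx=0\text{ for all }t\ge0\}$. This preserves the hypothesis and does not increase the dimension. By the Cayley–Hamilton theorem, $\max_{t<n}\|DT^tx\|_\infty$ is a norm on the quotient. In this norm, every column of every $T^tC$ has length at most $1+\epsilon$.

The matrices $C_j=\frac1j\sum_{t<j}T^tCP^{-t}$ are therefore bounded, and $TC_jP^{-1}-C_j\to0$. Also, all entries of $DC_j-I$ have absolute value at most $\epsilon$. A limit point $C'$ thus has interference $\epsilon$ and satisfies $TC'=C'P$. Apply Theorem 4.1. ∎

### A.2 Two random permutations

We use two published results.

**Spectral gap** (the tensor product theorem of [6]). Let $J$ be the all-ones matrix, and define
$$\mathcal A(X)=\sum_{s=1}^2\big(P_sXP_s^\top+P_s^\top XP_s\big).$$
With probability $1-o(1)$, the restriction of $\mathcal A$ to the matrices orthogonal to $I$ and $J$ has norm at most $2\sqrt3+o(1)$. Call the pair $(\pi_1,\pi_2)$ *expanding* if this norm is at most $3.5$.

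**Sign patterns** [18, 20]. A list of $M$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables takes at most $(O(M\Delta))^W$ sign patterns in $\{-,0,+\}^M$.

*Proof of Theorem 4.3.* Assume the pair is expanding. Let $\Pi$ be an orthogonal projection of rank $R$, either onto a coordinate subspace or onto a subspace of the vectors of sum zero. Its component in the span of $I$ and $J$ is $\frac RmI$ in the first case and $\frac R{m-1}(I-J/m)$ in the second. In both cases,
$$2\sum_{s=1}^2\operatorname{tr}(\Pi P_s\Pi P_s^\top)=\langle\Pi,\mathcal A\Pi\rangle\le3.5R+\frac{R^2}{2(m-1)}. \tag{4}$$
For $R\le m/2$ the right side is at most $3.8R$, so
$$\operatorname{tr}(\Pi P_s\Pi P_s^\top)\le0.95R\quad\text{for some }s. \tag{5}$$

**The dictionary has low rank.** Let $C$ have columns $c_i$, and put $C_0=C(I-J/m)$. Let $\Pi$ project onto the row space of $C_0$. Its rank $R$ is positive, because the $c_i$ are distinct.

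The output of $F_s$ is affine in its input and its $h$ neurons. Hence
$$C_0P_s=T_sC_0+U_sG_s$$
for some matrices $T_s,U_s,G_s$, where $U_s$ has $h$ columns. The rows $\xi^\top C_0$ with $\xi^\top U_s=0$ form a space of dimension at least $R-h$, which $P_s$ maps into the row space of $C_0$. It follows that $\operatorname{tr}(\Pi P_s\Pi P_s^\top)\ge R-h$ for both values of $s$.

If $h=0$, then (4) gives $n\ge R\ge m-1$. If $n\le m/2$, then (5) gives $R\le20h$. In that case the $c_i$ span a space of dimension at most $20h+1$. After composing the blocks with linear maps, we may take $n=20h+1$.

**Every feature is close to feature 1.** Apply (5) to the coordinate subspace of a set $S$ with $|S|\le m/2$. It shows that $S\cup\pi_1(S)\cup\pi_2(S)$ has size at least $1.05|S|$, and the same holds for preimages. So the forward and backward balls around any feature exceed $m/2$ in size after $O(\log m)$ steps. Any forward ball of that size meets any backward one. Thus every feature equals $w(1)$ for a word $w$ of length at most $\rho=O(\log m)$.

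**Counting.** Let $h=\lfloor\kappa\sqrt{m/\log m}\rfloor$, for a small constant $\kappa$. Every block under consideration fits in one architecture, with width $20h+1$ and $d$ layers of $h$ neurons. Let $\theta$ list the weights of both blocks and the single vector $c_1$. It has $W=O(h^2)$ real coordinates.

For each word $w$ of length at most $\rho+1$, let $x_w(\theta)$ be the result of applying the corresponding blocks to $c_1$. For a correct solution, $x_w=c_{w(1)}$. The pattern of equalities among the $x_w$ then determines $(\pi_1,\pi_2)$ up to renaming the features. Indeed, the features correspond to the classes of words of length at most $\rho$, and $\pi_s$ sends the class of $w$ to that of $\pi_s\circ w$. Each pattern therefore accounts for at most $m!$ pairs.

All the $x_w$ are computed by one network with $m^{O(1)}$ ReLUs in $O(\log m)$ layers. Partition the values of $\theta$ by the signs of the preactivations, one layer at a time. Once the earlier signs are fixed, the next preactivations are polynomials in $\theta$ of degree $O(\log m)$. Each layer thus multiplies the number of parts by at most $m^{O(W)}$. One more refinement, by the polynomials $\|x_w-x_{w'}\|_2^2$, determines the equalities.

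There are consequently at most $\exp(O(h^2\log^2m))$ patterns, which is at most $\sqrt{m!}$ for small $\kappa$. So at most $(m!)^{3/2}$ of the $(m!)^2$ pairs are expanding and admit a solution with $n\le m/2$ and at most $h$ ReLUs. ∎

## B Further Details and Correctness of the Constructions

### B.1 Linear layers for commuting permutations

Put $Y=\log K$. Call a positive integer $\ell\le K$ *basic* if at least one of the following holds:

- (a) $\ell\le K/Y$;
- (b) $\omega(\ell)\le r$;
- (c) $\ell=ae$ with $a\le Y^{2r+2}$ and $\omega(e)\le r-1$.

**Claim B.1.** *Every non-basic $\ell\le K$ is a product of pairwise coprime integers $f_1,\dots,f_{r+1}>1$ such that every product of at most $r$ of them is basic.*

*Proof.* Write $\ell$ as a product of powers of distinct primes. Call a power *large* if it is at least $Y$. Let $j$ be the number of large powers, and let $a$ be the product of the others.

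If $j\ge r+1$, let $f_1,\dots,f_r$ be large powers. If instead $a>Y^{2r+2}$, form $f_1,\dots,f_r$ in turn by multiplying small powers until the product reaches $Y$. Each such product is below $Y^2$, so the process does not run out. In both cases let $f_{r+1}$ be the rest of $\ell$. All $r+1$ factors are at least $Y$, so every proper subproduct satisfies (a).

Otherwise $j\le r$ and $a\le Y^{2r+2}$. Since (b) and (c) fail for $\ell$, we have $j=r$ and $a>1$. Take the factors to be $a$ and the $r$ large powers. A subproduct that omits $a$ satisfies (b), and one that omits a large power satisfies (c). ∎

**Claim B.2.** *The number of sublattices of $\mathbb Z^q$ with basic index is $O(K^qL)$.*

*Proof.* By Hermite normal form, the number of sublattices of index $\ell$ is
$$\sum_{\ell_1\cdots\ell_q=\ell}\ \prod_j\ell_j^{\,q-j}
=\ell^{q-1}\sum_{\ell_1\cdots\ell_q=\ell}\ \prod_{j\ge2}\ell_j^{\,1-j}
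=O\Big(\ell^{q-1}\frac{\ell}{\varphi(\ell)}\Big).$$
Here we used $\sum_{e\mid\ell}1/e\le\ell/\varphi(\ell)$ for $j=2$, and convergent series for $j\ge3$. It suffices to show that $\ell/\varphi(\ell)$ sums to $O(KL)$ over the basic integers.

Type (a) contributes $O(K/Y)=O(KL)$, by (N2). For type (b) we have $\ell/\varphi(\ell)\le2^r$, so (N1) gives $O(KL)$.

Integers of type (c) with $e=1$ already have type (a). The others occur only for $r\ge2$, and they satisfy $\ell/\varphi(\ell)\le2^ra/\varphi(a)$. By (N1) and (N2), they contribute
$$O\bigg(\sum_{a\le Y^{2r+2}}\frac a{\varphi(a)}\cdot\frac Ka\cdot\frac{(\log\log K)^{r-2}}{\log K}\bigg)=O(KL).\qquad∎$$

*Proof of Theorem 3.1.* Use the clocks of Section 3.1, with $\delta=2^{-r-1}(\epsilon-2^{-r-1})$.

If $|O|$ is basic or exceeds $K$, then $O$ uses only the clock of $\Lambda_O$. The row of $D$ for $(O,t)$ is $\phi_{\Lambda_O}(O,t)$. By (1), this row has error at most $\delta$.

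Otherwise, factor $|O|$ by Claim B.1. The group $\mathbb Z^q/\Lambda_O$ splits as $A_1\times\dots\times A_{r+1}$ with $|A_j|=f_j$. For each proper subset $S\subsetneq[r+1]$, let $\Lambda_S\subseteq\mathbb Z^q$ be the kernel of the projection onto $\prod_{j\in S}A_j$. These lattices are distinct and have basic index. The orbit uses all their clocks.

With $\lambda_S=-(-1/2)^{r+1-|S|}$, we have the polynomial identity
$$\sum_{S\subsetneq[r+1]}\lambda_S\prod_{j\in S}z_j=\prod_{j=1}^{r+1}z_j-\prod_{j=1}^{r+1}\big(z_j-\tfrac12\big). \tag{6}$$
Let the row of $D$ for $(O,t)$ equal $\lambda_S\phi_{\Lambda_S}(O,t)$ on the clock of $\Lambda_S$, and zero elsewhere.

Apply this row to a feature $(O,t')$ of the same orbit. Let $z_j\in\{0,1\}$ indicate that $t$ and $t'$ agree in $A_j$. By (1), the result is within $2^{r+1}\delta$ of (6). The first product on the right of (6) is $\mathbf 1[t=t']$, and the second has absolute value $2^{-r-1}$. The total error is at most $\epsilon$. On a feature of another orbit, (1) bounds the result by $2^{r+1}\delta\le\epsilon$.

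At most $m/K$ orbits have size above $K$. With Claim B.2, the number of clocks is $O(K^qL+m/K)$. Each has $O(\log m)$ neurons, so (2) gives the stated width. ∎

### B.2 Rounding layers

*Proof of Theorem 3.2.* We regard label bits, gate values and rows of $C$ as functions on $[m]$.

**Making the features readable.** Append $N'=O(N/\epsilon^2)$ parity checks $b_1,\dots,b_{N'}$ to the label. Choose them so that
$$\Big|\frac1{N'}\sum_j\big(2b_j(i)-1\big)\big(2b_j(i')-1\big)\Big|\le\epsilon\qquad\text{for all }i\ne i'. \tag{7}$$
Random parities have this property with positive probability, by Hoeffding's inequality and a union bound over the $2^N-1$ nonzero differences of labels. The average in (7) equals $1$ when $i=i'$. So any dictionary whose rows include the $b_j$ and the constant function has interference $\epsilon$.

For each word $w$ of length at most $k+1$, every bit of the extended label of $w(i)$ has a circuit of depth at most $(c+1)k$ in the label of $i$. Fix these circuits. There are $N^{O(1)}$ of them, each with $N^{O(1)}$ gates.

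**Making the update local.** Let $\mathcal G_0$ be the set of bits of the extended label. For $1\le j\le k$, let $\mathcal G_j$ consist of $\mathcal G_0$ and all gates of depth at most $(c+1)j$ in the fixed circuits. With $a=2^{c+1}$, two properties hold:

1. For $j\ge1$, each member of $\mathcal G_j$ is a function of at most $a$ members of $\mathcal G_{j-1}$.
2. If $g\in\mathcal G_0$ and $|w|\le k+1$, then $g\circ w\in\mathcal G_k$.

Define
$$\mathcal F=\{g\circ w:\ 0\le j\le k,\ g\in\mathcal G_j,\ |w|\le k-j\}.$$
This set has size $N^{O(1)}$. We claim that for each $f\in\mathcal F$, the function $f\circ\pi_s$ is a function of at most $a$ members of $\mathcal F$.

Write $f\circ\pi_s=g\circ w'$, with $g\in\mathcal G_j$ and $|w'|\le k-j+1$. If $j\ge1$, property 1 expresses it through at most $a$ functions $g'\circ w'$ with $g'\in\mathcal G_{j-1}$, and these belong to $\mathcal F$. If $j=0$, property 2 places it in $\mathcal G_k\subseteq\mathcal F$. This proves the claim. In particular, $f\circ\pi_s$ is a polynomial of degree at most $a$ in members of $\mathcal F$.

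**Making the update nearly linear.** Put $\tau=\lceil a/\eta\rceil$ and $\Delta=a\tau$. Let the rows of $C$ be all products of at most $\Delta$ members of $\mathcal F$, including the empty product. This Boolean dictionary has interference $\epsilon$ and width at most $(|\mathcal F|+1)^\Delta=N^{O(1)}$.

Let $H$ be the Chebyshev polynomial of degree $\tau$. It satisfies $|H|\le1$ on $[-1,1]$, and $H(1+x)\ge1+\tau^2x$ for $x\ge0$. Define
$$Q(x)=\frac{H\big(1+(1-x)/\Delta\big)}{H(1+1/\Delta)}.$$
Then $Q(0)=1$, and $|Q(x)|\le\Delta/\tau^2\le\eta$ for $1\le x\le\Delta$.

Consider a row $\prod_jf_j$ of $C$. The corresponding row of $CP_s$ is $\prod_j(f_j\circ\pi_s)$. At every feature, this is within $\eta$ of
$$Q\Big(\sum_j\big(1-f_j\circ\pi_s\big)\Big).$$
This last expression has degree at most $a\tau=\Delta$ in members of $\mathcal F$. It is therefore a linear combination of rows of $C$, and we take its coefficients as the row of $T_s$.

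The coefficients are determined by at most $\Delta$ Boolean functions on a common set of at most $a\Delta$ variables. They thus come from a fixed finite set. ∎

*Proof of Corollary 3.3.* Addition, multiplication and division with remainder of $N$-bit integers have circuits of depth $O(\log N)$ [5].

For commuting permutations, write each $\mathbb Z^q/\Lambda_O$ as a product of $q$ cyclic groups. Label a feature by the name of its orbit, the $q$ moduli, the images of the $q$ generators, and its own coordinates. This takes $N=O(\log m)$ bits. A word of length at most $k+1$ changes only the coordinates. It adds to them a fixed integer combination of the generators' images, and reduces by the moduli. This is a constant number of arithmetic operations.

For affine permutations, label each residue by its binary expansion. Every word is again a map $x\mapsto\alpha x+\beta\bmod m$. In both cases Theorem 3.2 applies. ∎

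### B.3 Arbitrary permutations

For completeness, we give a version of the construction of [1] that meets our definition of a rounding layer.

Let $\kappa$ be a large constant, and put $B=\lceil\kappa\sqrt m\rceil$ and $b=\lceil\kappa\log m\rceil$. Form two independent matrices $C'$ and $C''$. Each stacks the one-hot encodings of $b$ independent uniform maps $[m]\to[B]$. Let $C$ stack $C'$ on $C''$, so that the width is $O(\sqrt m\log m)$.

With probability $1-o(1)$, every row has at most $2m/B$ ones, and any two columns of the same half share at most four ones. The vector
$$x=C'^\top C'e_i/b-e_i$$
then has entries in $[0,4/b]$ and sum at most $2m/B$. In particular, the interference is at most $4/b$.

Condition on such a $C'$. Each coordinate of $C''P_sx$ is a sum of independent terms in $[0,4/b]$, with mean at most $2/\kappa^2$. For large $\kappa$, a Chernoff bound shows that it exceeds $\eta$ with probability at most $2^{-\eta b/4}\le m^{-3}$. By a union bound, with probability $1-o(1)$ the matrix $C''P_sC'^\top/b$ maps $C'$ to within $\eta$ of $C''P_s$, entrywise, for every $s$.

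The same argument applies with the two halves exchanged. Using these two matrices as the off-diagonal blocks of $T_s$ gives rounding layers for any $q$ permutations.
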